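\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\Id}{\mathbf 1}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmD}{\mathrm D}
\newcommand{\ddt}{\tfrac{\rmd}{\rmd t}}
\newcommand{\dn}{\tfrac{\partial}{\partial\mathbf n}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\clC}{\mathcal C}
\newcommand{\clE}{\mathcal E}
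\newcommand{\clG}{\mathcal G}
\newcommand{\clK}{\mathcal K}
\newcommand{\clL}{\mathcal L}
\newcommand{\clU}{\mathcal U}
\newcommand{\PU}{P_{\clU_M}}
\newcommand{\PUE}{P_{\clU_M}^{\clE_M^\perp}}
\newcommand{\PEU}{P_{\clE_M}^{\clU_M^\perp}}

\begin{document}

\title[Existence and stabilization for parabolic obstacle problems]{A short proof of existence, uniqueness, and stabilization results for parabolic obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Kr\"oner, Rautenberg, and Rodrigues on the well-posedness of parabolic obstacle problems and, in rectangular domains, on their stabilization to trajectories by finitely many actuators. The solution is obtained from the linear heat equation by choosing a multiplier in an explicit order interval. One energy inequality then gives uniqueness, the lower order terms, and exponential decay, with explicit thresholds for the gain and the number of actuators. Under Neumann boundary conditions, the original assertion that strong solutions exist needs a correction: it holds for all forces and admissible initial states if, and only if, the normal derivative of the obstacle dominates the prescribed flux. Without this condition, existence, uniqueness, and the stabilization estimates hold for weak solutions.
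\end{abstract}

\maketitle

\section{Introduction}
We are concerned with tracking the solution $y$ of the obstacle problem
\begin{subequations}\label{sys-y}
\begin{align}
&(\dot y+(-\Delta+\Id)y+ay+b\cdot\nabla y-f,\,v-y)_{L^2}\ge0,\qquad\forall v\le\psi,\quad t>0,\\
&y\le\psi,\qquad \clG y|_\Gamma=\chi,\qquad y(0)=y_\circ,
\end{align}
\end{subequations}
posed in a bounded domain $\Omega\subset\bbR^d$ with boundary $\Gamma$. Here $\clG=\Id$ (Dirichlet case) or $\clG=\dn$ (Neumann case), and $a,b,f,\chi,\psi$ depend on space and time. Starting from another state $w_\circ$, and acting through a feedback operator $\clK$ of finite rank, we want the solution of
\begin{subequations}\label{sys-w}
\begin{align}
&(\dot w+(-\Delta+\Id)w+aw+b\cdot\nabla w-f+\clK(w-y),\,v-w)_{L^2}\ge0,\qquad\forall v\le\psi,\quad t>0,\\
&w\le\psi,\qquad \clG w|_\Gamma=\chi,\qquad w(0)=w_\circ,
\end{align}
\end{subequations}
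to approach $y$ at a prescribed exponential rate. Kr\"oner, Rautenberg, and Rodrigues \cite{KRR} treated this problem through Moreau--Yosida approximations of both inequalities. We give a direct proof of their main theorem, for the same feedback and the same actuators.

\subsection{Main stabilizability result}
Put $V=H^1_0(\Omega)$ in the Dirichlet case and $V=H^1(\Omega)$ in the Neumann case, with the scalar product of $H^1(\Omega)$. Let $A\colon V\to V'$, $\langle Au,v\rangle=(u,v)_V$, be the corresponding realization of $-\Delta+\Id$. The feedback of \cite{KRR} is
\begin{equation}\label{feedback}
\clK=\clK_M^\lambda\coloneqq\lambda\PUE A\PEU,\qquad\lambda>0,\quad M\in\bbN,
\end{equation}
where $P_F^G$ is the projection onto $F$ along $G$. For a rectangular domain, $\clU_M$ is spanned by the indicator functions of $M^d$ small boxes covering a fixed fraction $\rho^d$ of $\Omega$, and $\clE_M$ is spanned by $M^d$ eigenfunctions of $A$; see Section~\ref{S:proj}. We write $\widehat\alpha_M$ for the largest eigenvalue of $A$ in $\clE_M$, and set
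\[
A_{\rm rc}\coloneqq a\Id+b\cdot\nabla,\qquad C_{\rm rc}\coloneqq\operatorname*{ess\,sup}_{t>0}\norm{A_{\rm rc}(t)}{\clL(V,L^2)},\qquad r(t)\coloneqq\min\{t,1\}.
\]

We call a solution \emph{strong} if it belongs to the class used in \cite{KRR}, namely
\begin{equation}\label{class}
y\in W((0,T);H^1,V'),\qquad ry\in W((0,T);H^2,L^2).
\end{equation}
\emph{Weak} solutions are defined by integrating by parts (Definition~\ref{D:sol}), and every strong solution is a weak one. The converse depends on the compatibility condition
\begin{equation}\label{comp}
\clG\psi|_\Gamma\ge\chi.
\end{equation}

\begin{mainresult}
Let $\Omega$ be of class $C^2$ or a convex polytope, let $a$ and $b$ be bounded, and let the remaining data be as in Section~\ref{S:assum}. In particular, $y_\circ,w_\circ\le\psi(0)$, and \eqref{comp} is assumed in the Dirichlet case.

{\rm(i)} For every $T>0$, problem \eqref{sys-y} has exactly one weak solution on $(0,T)$. If \eqref{comp} holds, this solution is strong.

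{\rm(ii)} Let $\Omega$ be rectangular with longest side $L$, let $\mu>0$, and let
\begin{equation}\label{threshold}
\rho^d\min\{\lambda,M^2L^{-2}\}\ge C_{\rm rc}^2+\max\{2\mu,\mu^2\}.
\end{equation}
Then \eqref{sys-w}, with the feedback \eqref{feedback}, has exactly one weak solution, which is strong if \eqref{comp} holds, and
\begin{subequations}\label{estimates}
\begin{align}
\norm{w(t)-y(t)}{L^2}&\le\rme^{-\mu t}\norm{w_\circ-y_\circ}{L^2},\qquad t\ge0,\label{est-decay}\\
\norm{\clK_M^\lambda}{\clL(L^2)}&\le\lambda\widehat\alpha_M\norm{\PUE}{\clL(L^2)}^2,\label{est-K}\\
\norm{\clK_M^\lambda(w-y)}{L^2(\bbR_+;L^2)}&\le\lambda\widehat\alpha_M\mu^{-1}\norm{\PUE}{\clL(L^2)}^2\norm{w_\circ-y_\circ}{L^2}.\label{est-control}
\end{align}
\end{subequations}
The norm of $\PUE$ is bounded independently of $M$.
\end{mainresult}

The hypothesis of \cite[Assum.~2.4]{KRR} is $\clG\psi|_\Gamma\ge\chi-\eta$, where $\eta=0$ in the Dirichlet case and $\eta=\eta(t)\ge0$ in the Neumann case. For $\eta=0$, the statement above contains the Main Result and Theorem~4.1 of \cite{KRR}. For arbitrary $\eta$, it gives their uniqueness assertion and all their estimates, since strong solutions are weak.

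There is one assertion of that theorem which we do not prove: the existence of a \emph{strong} solution in the Neumann case when \eqref{comp} fails. That assertion is false. Section~\ref{S:neumann} gives a counterexample, and shows that \eqref{comp} cannot be replaced by any weaker condition on $(\chi,\psi)$.

\subsection{Previous literature}
In \cite{KRR} one solves a sequence of semilinear penalized equations, derives several estimates uniform in the penalty parameter, passes to the limit by compactness, stabilizes the penalized equations, and passes to the limit again. Penalization is the usual route to strong solutions with time-dependent obstacles; see Donati \cite{Don}, Palmeri \cite{Pal}, and Ito and Kunisch \cite{IK}. For early results on such solutions see Charrier and Troianiello \cite{CT}. The most concise existence proof we know is that of Blomeyer and Christof \cite[Prop.~4.2]{BC}, for homogeneous Dirichlet conditions, initial states in $H^1_0$, and no lower order terms. It too relies on the solvability of semilinear equations, on uniform bounds in $W((0,T);H^2,L^2)$, and on the Aubin--Lions lemma.

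We use none of these three ingredients. We adapt an idea that Gustafsson \cite{Gus} used for the elliptic problem: the Lewy--Stampacchia bounds \cite{LewyS} on the multiplier are imposed as a constraint, and the obstacle condition is verified afterwards. The only differential equation to be solved is then the linear heat equation. The multiplier comes from an elementary Hilbert space lemma of Lions and Stampacchia \cite{LS}, whose proof we include. By letting the multiplier live on $\overline\Omega$, we treat both boundary conditions at once.

Feedbacks built on oblique projections go back to Kunisch and Rodrigues \cite{KR}. The decay estimate in \cite{KRR} follows Rodrigues \cite{Rod} in splitting the state into two oblique components, and it quotes the required properties of $(\clU_M,\clE_M)$ from earlier papers. Here we bound the feedback from below by the \emph{orthogonal} projection onto the actuators, and apply the Poincar\'e inequality cell by cell, as Azouani and Titi \cite{AT} do for feedbacks given by local averages. Reducing stabilization to one coercivity inequality is also the approach of Kunisch, Rodrigues, and Walter \cite{KRW}, and of Azmi, von der Heydt, and Rodrigues \cite{AHR}. The uniform bound for the projections is due to Rodrigues and Sturm \cite{RS}, and to \cite{KR} for products of intervals. We include a condensed form of their computation, so that nothing about the actuators is quoted.

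\medskip
Section~\ref{S:exist} proves existence and uniqueness, Section~\ref{S:feed} studies the feedback operator, and Section~\ref{S:stab} combines the two. Section~\ref{S:neumann}, on the necessity of \eqref{comp}, is not used in the proof of the Main Result.

\medskip
\textbf{Notation:} We write $L^2=L^2(\Omega)$, $H^s=H^s(\Omega)$, $\bbR_+=(0,+\infty)$, and $u^\pm=\max\{\pm u,0\}$. The pairing of $V'$ and $V$ is $\langle\cdot,\cdot\rangle$. We set $W(I;Y,Z)=\{u\in L^2(I;Y)\mid\dot u\in L^2(I;Z)\}$, and the subscript ``loc'' means ``on $(0,T)$ for every $T>0$''. The orthogonal projection in $L^2$ onto $F$ is $P_F$. Statements of \cite{KRR} are quoted from its arXiv version of April 2021, with the diffusion coefficient normalized to $1$ as in \cite[Rem.~1.1]{KRR}. Our comments concern that version.

\section{Existence, uniqueness, and regularity of the solution}\label{S:exist}
Both \eqref{sys-y} and \eqref{sys-w} have the form
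\begin{subequations}\label{sys-Q}
\begin{align}
&(\dot y+(-\Delta+\Id)y+Qy-f,\,v-y)_{L^2}\ge0,\qquad\forall v\le\psi,\label{sys-Qa}\\
&y\le\psi,\qquad\clG y|_\Gamma=\chi,\qquad y(0)=y_\circ.\label{sys-Qb}
\end{align}
\end{subequations}
We study this system on a fixed interval $(0,T)$.

\subsection{Assumptions on the data}\label{S:assum}

\begin{assumption}\label{A:dom}
The set $\Omega\subset\bbR^d$ is a bounded domain, which is either of class $C^2$ or a convex polytope.
\end{assumption}

\begin{assumption}\label{A:Q}
We have $a\in L^\infty(\Omega\times\bbR_+)$ and $b\in L^\infty(\Omega\times\bbR_+)^d$. In \eqref{sys-Q}, the operators $Q(t)\in\clL(H^1,L^2)$ have norm at most $C_Q$, and $t\mapsto Q(t)u$ is measurable for each $u\in H^1$.
\end{assumption}

\begin{assumption}\label{A:data}
We have $f\in L^2_{\rm loc}(\bbR_+;L^2)$ and $\chi=\clG h|_\Gamma$, and both $h$ and $\psi$ belong to $W_{\rm loc}(\bbR_+;H^2,L^2)$. The initial states $y_\circ,w_\circ\in L^2$ satisfy $y_\circ,w_\circ\le\psi(0)$. In the Dirichlet case, \eqref{comp} holds.
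\end{assumption}

\begin{definition}\label{D:sol}
A \emph{strong solution} of \eqref{sys-Q} is a function in the class \eqref{class} which satisfies \eqref{sys-Qb}, and satisfies \eqref{sys-Qa} for almost every $t$ and all $v\in L^2$ with $v\le\psi(t)$.

A \emph{weak solution} is a function $y\in h+W((0,T);V,V')$ with $y\le\psi$ and $y(0)=y_\circ$ such that, for almost every $t$ and all $v\in h(t)+V$ with $v\le\psi(t)$,
\begin{equation}\label{weak}
\langle\dot y,v-y\rangle+(y,v-y)_{H^1}+(Qy-f,v-y)_{L^2}\ge(\chi,v-y)_{L^2(\Gamma)}.
\end{equation}
\end{definition}

The right-hand side of \eqref{weak} vanishes in the Dirichlet case. By Green's formula, a strong solution is a weak solution.

\subsection{Lifting and the linear equation}\label{S:lift}
Replacing $(y,\psi,y_\circ,f)$ by
\[
\bigl(y-h,\ \psi-h,\ y_\circ-h(0),\ f-\dot h-(-\Delta+\Id)h-Qh\bigr)
\]
turns $\chi$ into $0$, and preserves the assumptions, condition \eqref{comp}, and both notions of solution. So, in the proofs of this section, we take $h=0$ and $\chi=0$.

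We use the following textbook facts.

\smallskip
\noindent\textbf{(F1)} The space $W((0,T);V,V')$ embeds continuously in $\clC([0,T];L^2)$ and contains $\clC^1([0,T];V)$ as a dense subspace. Its elements satisfy $\ddt\norm{u}{L^2}^2=2\langle\dot u,u\rangle$. See \cite[Ch.~1]{LM}.

\smallskip
\noindent\textbf{(F2)} For $F\in L^2((0,T);V')$ and $u_\circ\in L^2$, the problem $\dot u+Au=F$, $u(0)=u_\circ$, has a unique solution in $W((0,T);V,V')$, which depends continuously on $(F,u_\circ)$. If $F\in L^2((0,T);L^2)$ and $u_\circ=0$, then $u\in W((0,T);\rmD(A),L^2)$. Both statements follow by expanding in eigenfunctions of $A$. Under Assumption~\ref{A:dom}, $\rmD(A)=\{u\in H^2\mid\clG u|_\Gamma=0\}$, with equivalent norms; see \cite[Chs.~2 and~3]{Gri}.

\smallskip
\noindent\textbf{(F3)} If $z\in H^1$, then $z^+\in H^1$, $(z,z^+)_{H^1}=\norm{z^+}{H^1}^2$, and $z^+|_\Gamma=(z|_\Gamma)^+$.

\smallskip
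Let $y\in W((0,T);V,V')$ and $z=y-\psi$. By (F3), and because $\psi|_\Gamma\ge0$ in the Dirichlet case, $z^+\in L^2((0,T);V)$. Moreover,
\begin{equation}\label{chain}
2\int_0^T\langle\dot z,z^+\rangle\,\rmd t=\norm{z^+(T)}{L^2}^2-\norm{z^+(0)}{L^2}^2.
\end{equation}
For $y\in\clC^1([0,T];V)$ this is the chain rule. It extends by density: along an approximating sequence the positive parts converge in $\clC([0,T];L^2)$ and are bounded, hence weakly convergent, in $L^2((0,T);V)$.

\subsection{On the multiplier}

\begin{theorem}\label{T:exist}
Under Assumptions~\ref{A:dom}--\ref{A:data}, system \eqref{sys-Q} has exactly one weak solution on $(0,T)$. If \eqref{comp} holds, this solution is strong.
\end{theorem}

The proof uses three lemmas. The first is the standard energy inequality for differences.

\begin{lemma}\label{L:diff}
Let $y_1,y_2$ be weak solutions of \eqref{sys-Q} with $Q=0$, with the same pair $(\chi,\psi)$, and with forces $f_1,f_2\in L^2((0,T);L^2)$. Then $z=y_1-y_2$ satisfies
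\[
\ddt\norm{z}{L^2}^2+2\norm{z}{V}^2\le2(f_1-f_2,z)_{L^2}\qquad\text{almost everywhere in }(0,T).
\]
\end{lemma}
\begin{proof}
Use each solution as $v$ in the inequality \eqref{weak} for the other, add, and apply (F1).
\end{proof}

\begin{lemma}[Lions and Stampacchia]\label{L:LS}
Let $D$ be a nonempty, closed, bounded, convex subset of a real Hilbert space $X$. Let $q\in X$, and let $S\in\clL(X)$ satisfy $(Sx,x)_X\ge0$ for all $x\in X$. Then there is $\xi\in D$ such that $(q-S\xi,\zeta-\xi)_X\le0$ for all $\zeta\in D$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the nearest point map onto $D$, and let $S_\varepsilon=S+\varepsilon\Id$ with $\varepsilon>0$. We have $\norm{\Id-\tau S_\varepsilon}{\clL(X)}^2\le1-2\tau\varepsilon+\tau^2\norm{S_\varepsilon}{\clL(X)}^2<1$ for small $\tau>0$. So $x\mapsto\Pi(x+\tau(q-S_\varepsilon x))$ is a contraction of $D$, and its fixed point $\xi_\varepsilon$ satisfies
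\[
(q-S\xi_\varepsilon-\varepsilon\xi_\varepsilon,\zeta-\xi_\varepsilon)_X\le0\qquad\text{for all }\zeta\in D.
\]
Along a sequence $\varepsilon\to0$, the points $\xi_\varepsilon$ converge weakly to some $\xi\in D$. The inequality passes to the limit because $x\mapsto(Sx,x)_X$ is convex and continuous, hence weakly lower semicontinuous.
\end{proof}

\begin{lemma}\label{L:Q0}
Theorem~\ref{T:exist} holds for $Q=0$.
\end{lemma}
\begin{proof}
Uniqueness follows from Lemma~\ref{L:diff}.

\textbf{The multiplier:} Let $\sigma$ be the sum of the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma$, and let $X=L^2(\overline\Omega\times(0,T);\rmd\sigma\,\rmd t)$. We regard a function in $L^2((0,T);H^1)$ as an element of $X$, its values on $\Gamma$ being given by the trace. Define $g\in X$ by
\[
g=f-\dot\psi-(-\Delta+\Id)\psi\quad\text{in }\Omega,\qquad g=-\clG\psi\quad\text{on }\Gamma.
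\]
For $\xi\in X$, let $y=Y(\xi)\in W((0,T);V,V')$ be the solution, given by (F2), of the linear problem
\begin{equation}\label{linear}
\langle\dot y+Ay-f,v\rangle=-\int_{\overline\Omega}\xi v\,\rmd\sigma\quad\text{for all }v\in V,\qquad y(0)=y_\circ.
\end{equation}
By Green's formula for $\psi$, the function $z=y-\psi$ satisfies
\begin{equation}\label{eq-z}
\int_0^T\bigl(\langle\dot z,v\rangle+(z,v)_{H^1}\bigr)\,\rmd t=(g-\xi,v)_X\qquad\text{for all }v\in L^2((0,T);V).
\end{equation}
In the Dirichlet case, all boundary terms here vanish.

We have $Y(\xi)=Y(0)-S\xi$ with $S\in\clL(X)$. Testing the equation for $u=S\xi$ with $u$ gives $(S\xi,\xi)_X=\frac12\norm{u(T)}{L^2}^2+\norm{u}{L^2((0,T);V)}^2\ge0$. We apply Lemma~\ref{L:LS} with
\[
q=Y(0)-\psi,\qquad D=\{\zeta\in X\mid0\le\zeta\le g^+\},
\]
and obtain $\xi\in D$ such that $z=Y(\xi)-\psi$ satisfies $(z,\zeta-\xi)_X\le0$ for all $\zeta\in D$. Choosing $\zeta=g^+$ where $z>0$, and $\zeta=0$ elsewhere, we get $(g^+-\xi,z^+)_X+(\xi,z^-)_X\le0$. Both integrands are nonnegative, so
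\begin{equation}\label{compl}
(g^+-\xi)z^+=0\quad\text{and}\quad\xi z^-=0\qquad\text{almost everywhere in }\overline\Omega\times(0,T).
\end{equation}

\textbf{Existence:} Take $v=z^+$ in \eqref{eq-z}. By \eqref{chain}, (F3), $z^+(0)=0$, and \eqref{compl},
\[
\tfrac12\norm{z^+(T)}{L^2}^2+\norm{z^+}{L^2((0,T);V)}^2=(g-\xi,z^+)_X\le(g^+-\xi,z^+)_X=0.
\]
Thus $y=Y(\xi)$ satisfies $y\le\psi$ in $\Omega$ and on $\Gamma$, and \eqref{compl} gives $\xi y=\xi\psi$. For almost every $t$ and all $v\in V$ with $v\le\psi(t)$, equation \eqref{linear} now yields
\begin{equation}\label{VI}
\langle\dot y+Ay-f,v-y\rangle=\int_{\overline\Omega}\xi(\psi-v)\,\rmd\sigma\ge0.
\end{equation}
Hence $y$ is a weak solution.

\textbf{Regularity:} Condition \eqref{comp} says that $g^+=0$ on $\Gamma$. Then $\xi=0$ on $\Gamma$, and \eqref{linear} reads $\dot y+Ay=f-\xi\in L^2((0,T);L^2)$. The function $u=ry$ solves
\[
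\dot u+Au=r(f-\xi)+\dot ry\in L^2((0,T);L^2),\qquad u(0)=0,
\]
so $ry\in W((0,T);\rmD(A),L^2)$ by (F2). In particular, for almost every $t$ we have $\clG y|_\Gamma=0$ and $\dot y+Ay-f=-\xi$ in $L^2$. So \eqref{VI} holds, as a scalar product in $L^2$, for all $v\in L^2$ with $v\le\psi(t)$. Hence $y$ is strong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exist}]
For $u\in L^2((0,T);V)$, let $\Phi(u)$ be the solution given by Lemma~\ref{L:Q0} for the force $f-Qu$. The weak solutions of \eqref{sys-Q} are exactly the fixed points of $\Phi$. Under \eqref{comp} a fixed point is a strong solution, by the same lemma. For $u=u_1-u_2$ and $z=\Phi(u_1)-\Phi(u_2)$, Lemma~\ref{L:diff} gives
\[
\ddt\norm{z}{L^2}^2+2\norm{z}{V}^2\le2C_Q\norm{u}{V}\norm{z}{L^2}\le\norm{u}{V}^2+C_Q^2\norm{z}{L^2}^2,\qquad z(0)=0.
\]
Multiplying by $\rme^{-C_Q^2t}$ and integrating, we find
\[
\int_0^T\rme^{-C_Q^2t}\norm{z}{V}^2\,\rmd t\le\frac12\int_0^T\rme^{-C_Q^2t}\norm{u}{V}^2\,\rmd t.
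\]
So $\Phi$ is a contraction for an equivalent norm of $L^2((0,T);V)$, and has exactly one fixed point.
\end{proof}

\section{The feedback operator}\label{S:feed}

\subsection{The oblique projections}\label{S:proj}
Let $\Omega=\prod_{n=1}^d(0,L_n)$ and $L=\max_nL_n$, and fix $\rho\in(0,1)$. Divide $\Omega$ into $M^d$ congruent cells $R_j$ with sides $L_n/M$. Let $\omega_j$ be the box obtained by shrinking $R_j$ about its center by the factor $\rho$. The space $\clU_M$ is spanned by the indicator functions $1_{\omega_j}$. The space $\clE_M$ is spanned by the $M^d$ eigenfunctions $\prod_{n=1}^de_{k_n}(\pi x_n/L_n)$, where
\[
e_k(x)=\begin{cases}\sin kx,\quad1\le k\le M,&\text{in the Dirichlet case},\\
\cos kx,\quad0\le k\le M-1,&\text{in the Neumann case}.\end{cases}
\]
These are the spaces of \cite[Sect.~3.1]{KRR}. Note that $\PU z$ equals, on each $\omega_j$, the mean of $z$ over $\omega_j$, and vanishes elsewhere.

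\begin{lemma}[cf.~\cite{RS,KR}]\label{L:proj}
We have $L^2=\clE_M\oplus\clU_M^\perp=\clU_M\oplus\clE_M^\perp$. The projections $\PEU$ and $\PUE$ are adjoint to each other, and
\[
C_P\coloneqq\sup_{M\ge1}\norm{\PUE}{\clL(L^2)}\le\Bigl(\frac{\pi}{2\sqrt\rho}\Bigr)^d.
\]
\end{lemma}
\begin{proof}
Let first $\Omega=(0,\pi)$, with cell centers $c_j=\frac{(2j-1)\pi}{2M}$. The mean of $e_k$ over $\omega_j$ is $s_ke_k(c_j)$, where $s_0=1$ and otherwise $s_k=\frac{\sin\vartheta_k}{\vartheta_k}\ge\frac2\pi$, with $\vartheta_k=\frac{k\rho\pi}{2M}\le\frac\pi2$. Hence
\[
(\PU e_k,\PU e_l)_{L^2}=\rho s_ks_l\,\frac\pi M\sum_{j=1}^Me_k(c_j)e_l(c_j).
\]
Since $2\sin(\frac{m\pi}{2M})\sum_j\cos(mc_j)=\sin(m\pi)=0$, the midpoint rule $p\mapsto\frac\pi M\sum_jp(c_j)$ integrates $\cos mx$ exactly for integers $0\le m<2M$. Each product $e_ke_l$ is a combination of these cosines, except $\sin^2Mx$, for which the rule gives twice the integral. So the functions $\PU e_k$ are mutually orthogonal, and $\norm{\PU e_k}{L^2}\ge\frac{2\sqrt\rho}\pi\norm{e_k}{L^2}$.

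In a general rectangle, means and scalar products of product functions factorize. The images under $\PU$ of the orthogonal basis of $\clE_M$ are therefore again orthogonal, and
\[
\norm{\PU e}{L^2}\ge\Bigl(\frac{2\sqrt\rho}\pi\Bigr)^d\norm{e}{L^2}\qquad\text{for all }e\in\clE_M.
\]
As the dimensions agree, $\PU\colon\clE_M\to\clU_M$ is bijective. Thus, for each $z\in L^2$, exactly one $e\in\clE_M$ satisfies $\PU e=\PU z$. This means that $L^2=\clE_M\oplus\clU_M^\perp$ and $e=\PEU z$, and the last display gives $\norm{e}{L^2}\le(\frac{\pi}{2\sqrt\rho})^d\norm{z}{L^2}$. Finally, the adjoint of $\PEU$ is a projection with the same norm, with range $\clU_M$ and kernel $\clE_M^\perp$.
\end{proof}

\subsection{On the coercivity}

\begin{lemma}\label{L:coer}
For all $\lambda>0$ and $M\in\bbN$, the operator $\clK_M^\lambda$ satisfies \eqref{est-K} and
\begin{equation}\label{coer}
\norm{z}{V}^2+2(\clK_M^\lambda z,z)_{L^2}\ge\rho^d\min\{\lambda,M^2L^{-2}\}\norm{z}{L^2}^2\qquad\text{for all }z\in V.
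\end{equation}
\end{lemma}
\begin{proof}
With $P=\PEU$ we have $\clK_M^\lambda=\lambda P^*AP$. This gives \eqref{est-K}, because $A$ has norm $\widehat\alpha_M$ on $\clE_M$. Since $\PU P=\PU$, it also gives
\begin{equation}\label{K-lower}
(\clK_M^\lambda z,z)_{L^2}=\lambda\norm{Pz}{V}^2\ge\lambda\norm{Pz}{L^2}^2\ge\lambda\norm{\PU z}{L^2}^2.
\end{equation}
Let $\overline z$ equal, on each cell $R_j$, the mean of $z$ over $R_j$. Then $\norm{\PU\overline z}{L^2}=\rho^{d/2}\norm{\overline z}{L^2}$. The first nonzero Neumann eigenvalue of $-\Delta$ in a cell is $(\pi M/L)^2$, so $\norm{z-\overline z}{L^2}\le\frac L{\pi M}\norm{z}{V}$. Hence
\[
\rho^{d/2}\norm{z}{L^2}\le\norm{\PU\overline z}{L^2}+\norm{z-\overline z}{L^2}\le\norm{\PU z}{L^2}+\tfrac{2L}{\pi M}\norm{z}{V}.
\]
Squaring and using $8<\pi^2$, we get $\rho^d\norm{z}{L^2}^2\le2\norm{\PU z}{L^2}^2+L^2M^{-2}\norm{z}{V}^2$. Together with \eqref{K-lower}, this proves \eqref{coer}.
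\end{proof}

\section{Stabilization of the variational inequality}\label{S:stab}
Part (i) of the Main Result is Theorem~\ref{T:exist} with $Q=A_{\rm rc}$. By uniqueness, the solutions for different values of $T$ define one solution $y$ on $\bbR_+$. Part (ii) is the following theorem.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:Q} and~\ref{A:data} hold, let $\Omega$ and $(\clU_M,\clE_M)$ be as in Section~\ref{S:proj}, and let $y$ be the weak solution of \eqref{sys-y}. Let $\mu>0$, and let $(\lambda,M)$ satisfy \eqref{threshold}. Then \eqref{sys-w}, with $\clK=\clK_M^\lambda$, has exactly one weak solution $w$, which is strong if \eqref{comp} holds. The estimates \eqref{estimates} hold, and in them the norm of $\PUE$ may be replaced by $C_P\le(\frac\pi{2\sqrt\rho})^d$.
\end{theorem}
\begin{proof}
Existence, uniqueness, and regularity follow from Theorem~\ref{T:exist}, with $Q=A_{\rm rc}+\clK_M^\lambda$ and the force $f+\clK_M^\lambda y$.

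Put $z=w-y$. The functions $w$ and $y$ are weak solutions for $Q=0$, with forces $f-A_{\rm rc}w-\clK_M^\lambda z$ and $f-A_{\rm rc}y$. By Lemma~\ref{L:diff},
\[
\ddt\norm{z}{L^2}^2+2\norm{z}{V}^2+2(\clK_M^\lambda z,z)_{L^2}\le2C_{\rm rc}\norm{z}{V}\norm{z}{L^2}\le\norm{z}{V}^2+C_{\rm rc}^2\norm{z}{L^2}^2.
\]
By \eqref{coer} and \eqref{threshold}, it follows that
\[
\ddt\norm{z}{L^2}^2\le-\max\{2\mu,\mu^2\}\norm{z}{L^2}^2.
\]
This gives \eqref{est-decay}. After integration it also gives $\mu^2\norm{z}{L^2(\bbR_+;L^2)}^2\le\norm{z(0)}{L^2}^2$. Estimate \eqref{est-K} was proved in Lemma~\ref{L:coer}, and these last two bounds give \eqref{est-control}. The assertion on $C_P$ is Lemma~\ref{L:proj}.
\end{proof}

\begin{remark}
The term $\mu^2$ in \eqref{threshold} serves only to obtain the factor $\mu^{-1}$ in \eqref{est-control}, as stated in \cite{KRR}. Integrating \eqref{est-decay} would give $(2\mu)^{-1/2}$, which is larger when $\mu>2$.
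\end{remark}

\begin{remark}
The rectangular shape enters only through Section~\ref{S:feed}. Let $\Omega$ be as in Assumption~\ref{A:dom}. Let $\clU_M$ and $\clE_M$ be any finite-dimensional spaces with $L^2=\clU_M\oplus\clE_M^\perp$, the second spanned by eigenfunctions of $A$. Suppose that $\norm{v}{V}\ge\beta_M\norm{v}{L^2}$ on $V\cap\clU_M^\perp$, with $\beta_M\ge1$. The splitting $z=Pz+(z-Pz)$ of \cite{Rod,KRR}, with $P=\PEU$, gives $\norm{z}{L^2}\le2\norm{Pz}{V}+\beta_M^{-1}\norm{z}{V}$. So \eqref{coer} holds with the constant $\min\{\lambda/4,\beta_M^2/2\}$. The proof above then yields \eqref{estimates} whenever this constant is at least $C_{\rm rc}^2+\max\{2\mu,\mu^2\}$.
\end{remark}

\section{Necessity of the compatibility condition}\label{S:neumann}
In this section $\clG=\dn$.

\begin{example}
Let $\Omega=(0,1)$, let $a,b,f,\psi,y_\circ$ all vanish, and let $\chi=1$, which corresponds to $h=x^2-x$. These data satisfy \cite[Assums.~2.1--2.4]{KRR} with $\eta=1$. If $y$ were a strong solution of \eqref{sys-y}, the choice $v=0$ and Green's formula would give
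\[
\tfrac12\ddt\norm{y}{L^2}^2+\norm{y}{V}^2\le y|_{x=0}+y|_{x=1}\le0.
\]
Then $y=0$, which contradicts $\dn y|_\Gamma=1$. So there is no strong solution. The weak solution is $y=0$, and the prescribed flux is absorbed by the boundary part of the multiplier.
\end{example}

The step of \cite{KRR} that fails is in the proof of Lemma~2.13. There, an $L^2$ bound for the penalty term $k(y_k-\psi)^+$ is inferred from its product with a single function $\zeta_k^+$. The inference is valid for $\eta=0$, when $\zeta_k=y_k-\psi$, but not in general. In fact, every violation of \eqref{comp} leads to a counterexample.

\begin{proposition}
Let Assumptions~\ref{A:dom}--\ref{A:data} hold, with $\clG=\dn$ and $y_\circ=\psi(0)$. If \eqref{sys-Q} has a strong solution on $(0,T)$ for every $f\in L^2((0,T);L^2)$, then \eqref{comp} holds almost everywhere on $\Gamma\times(0,T)$.
\end{proposition}
\begin{proof}
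We may take $h=0$, as in Section~\ref{S:lift}. We may also take $Q=0$. Indeed, the weak solution $y$ for the pair $(0,f)$ is the weak solution for $(Q,f+Qy)$, so it is strong by hypothesis and uniqueness.

For $n\in\bbN$ let $f=\dot\psi+(-\Delta+\Id)\psi+n$, and let $y_n,z_n,\xi_n$ be as in the proof of Lemma~\ref{L:Q0}. Then $g=n$ in $\Omega$ and $g=-\dn\psi$ on $\Gamma$. Take $v=z_n$ in \eqref{eq-z}. Since $z_n\le0$, $z_n(0)=0$, and $\xi_nz_n=0$, we get
\[
\norm{z_n}{L^2((0,T);V)}^2+n\norm{z_n}{L^1(\Omega\times(0,T))}\le-\int_0^T(\dn\psi,z_n)_{L^2(\Gamma)}\,\rmd t\le C\norm{z_n}{L^2((0,T);V)},
\]
with $C$ independent of $n$. So $(z_n)$ is bounded in $L^2((0,T);V)$ and tends to $0$ in $L^1$. Hence it tends weakly to $0$ in $L^2((0,T);V)$.

As $y_n$ is strong, $\dot y_n+Ay_n-f\in L^2$ for almost every $t$. Testing \eqref{linear} first with $v\in H^1_0$ and then with $v\in H^1$, we see that $(\xi_n,v)_{L^2(\Gamma)}=0$ for all $v\in H^1$. Also, $g-\xi_n\ge0$ in $\Omega$. For nonnegative $v\in\clC_c^\infty(\bbR^d\times(0,T))$, identity \eqref{eq-z} therefore gives
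\[
-\int_0^T(\dn\psi,v)_{L^2(\Gamma)}\,\rmd t\le(g-\xi_n,v)_X=\int_0^T\bigl((z_n,v)_{H^1}-(z_n,\dot v)_{L^2}\bigr)\,\rmd t.
\]
The right-hand side tends to $0$. Hence $\dn\psi\ge0$ on $\Gamma\times(0,T)$, which is \eqref{comp}.
\end{proof}

\end{document}
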